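# Solving the feasibility problem in $\tilde O(n^{1/3})$ passes over the arcs with $\tilde O(n^{4/3})$ memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $n$ nodes, $m$ arcs, no parallel arcs, and integer lower and upper bounds of absolute value at most $U$. Ghiyasvand decided its feasibility in $O(mn\log(nU))$ time, and near-linear time has since been reached. These algorithms keep the whole network in memory. We give an algorithm that reads the arcs as a read-only stream. For every $1\le p\le n^{1/3}$, it returns a feasible flow or a positive cut using $\tilde O(n^2/p^2)$ bits of memory and, in expectation, $\tilde O(p)$ passes and $\tilde O(mp^2)$ time. Here $\tilde O$ hides powers of $\log(nU)$. The pass and memory bounds can also be met deterministically if time is not charged. The best earlier streaming bounds known to us are $\tilde O(\sqrt n)$ passes with $\tilde O(n^{3/2})$ memory, and $p=n^{1/3}$ improves both by a polynomial factor. For an infeasible network, we also find exactly the least uniform relaxation of the bounds that repairs it.

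*Keywords:* Network flows; The feasibility problem; Scaling algorithms; Streaming algorithms

## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. We assume that it has no loops, no isolated nodes, and at most one arc $i\to j$ for each ordered pair. Each arc $e$ has integer bounds $l_e\le u_e$ of absolute value at most $U$. A flow $f$ is *feasible* if

$$\sum_j f_{ji}-\sum_j f_{ij}=0\quad(i\in N),\qquad l_e\le f_e\le u_e\quad(e\in A).\tag{1}$$

The *feasibility problem* asks whether such a flow exists.

Ghiyasvand [1, Theorem 9] solved it in $O(mn\log(nU))$ time by scaling. One maximum flow computation also suffices. This gives $O(mn)$ time [2], almost-linear time [3,4], and, by a recent result of Wice [5], $\tilde O(m)$ expected time. Throughout, $\tilde O$ hides powers of $\log(nU)$. Thus only logarithmic factors remain to be gained in time. However, all these algorithms need random access to $\Omega(m)$ words, and $m$ can be of order $n^2$.

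In the *streaming model*, the arcs are read sequentially in an arbitrary fixed order, and one reading is a *pass*. The answer is written to a write-only output. For general capacities, the best result known to us is due to van den Brand, Song and Weng [6]. They compute minimum cost flows to high accuracy in $\tilde O(\sqrt n)$ passes with $\tilde O(n^{3/2})$ memory. With $\tilde O(n)$ memory, Assadi et al. [7] solve the special cases of reachability and bipartite matching in $n^{1/2+o(1)}$ and $n^{3/4+o(1)}$ passes, respectively. In the related parallel model, depth below $\sqrt n$ with near-linear work is known for reachability and shortest paths in non-sparse graphs [8]. With $o(\sqrt{\log n})$ passes, even reachability needs $n^{2-o(1)}$ memory [9].

Our main result, Theorem 10, is a Las Vegas algorithm with the following bounds. Its passes and time are bounded in expectation.

| Algorithm | Passes | Memory | Time |
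|---|---|---|---|
| [1] | random access | $\tilde O(m)$ | $O(mn\log(nU))$ |
| [5] | random access | $\tilde O(m)$ | $\tilde O(m)$ |
| [6] | $\tilde O(n^{1/2})$ | $\tilde O(n^{3/2})$ | not compared |
| This paper, $1\le p\le n^{1/3}$ | $\tilde O(p)$ | $\tilde O(n^2/p^2)$ | $\tilde O(mp^2)$ |
| $p=n^{1/4}$ | $\tilde O(n^{1/4})$ | $\tilde O(n^{3/2})$ | $\tilde O(mn^{1/2})$ |
| $p=n^{1/3}$ | $\tilde O(n^{1/3})$ | $\tilde O(n^{4/3})$ | $\tilde O(mn^{2/3})$ |

When $\log U=O(\log n)$, the algorithm is polynomially faster than that of [1]. It is not faster than that of [5]. The gain over the state of the art is in passes and memory.

We use several known ideas. From Wice [5] we take the idea of expressing the change of potentials during a phase in fixed coordinates where its $\ell_1$-norm is small. We use the Bregman proximal point method [10], with a step-size search in the spirit of [11] and a regularizer like that of [12]. The doubling of weights follows Clarkson [13], and the separable upper bound in Section 4.3 follows De Pierro [14]. Keeping a few arcs at every node recalls Spencer [15]. The final rounding uses the girth argument of [16]. Our main new step is Lemma 9, which shows that a proximal step of bounded length can be computed in few passes, even though the nodes that move far are not known in advance.

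Section 2 collects the tools. Section 3 gives the scaling framework, and Section 4 carries out a phase. Section 5 contains an example, and Section 6 concludes.

### 1.1. Applications

(a) *Repairing a network.* The $\delta$-network has bounds $l_e-\delta$ and $u_e+\delta$. The algorithm of [1] estimates the cost of repair from a value of $\delta$ for which this network is feasible. The least such $\delta$ is the value of a maximum mean cut [17]. Corollary 11 finds it exactly, within the bounds above.

(b) *Minimum cost flows.* The same bounds hold for finding an exact minimum cost feasible flow, when the costs are integers of absolute value at most $U$ (Corollary 11).

## 2. Positive cuts and two procedures for small networks

For a partition of $N$ into nonempty sets $S$ and $\bar S$, let $V(S,\bar S)$ be the sum of $l_e$ over the arcs leaving $S$, minus the sum of $u_e$ over the arcs entering $S$. The cut is *positive* if $V(S,\bar S)>0$.

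**Theorem 1** (Hoffman [18]). *A network is feasible if and only if it has no positive cut.*

Put $o_e=(u_e+l_e)/2$ and $c_e=(u_e-l_e)/2$, and write flows as $f=o+x$ with $|x_e|\le c_e$. Define $b$ by $b\cdot y=\sum_{i\to j}o_{ij}(y_i-y_j)$. Arcs with $c_e=0$ enter only through $b$ and are omitted from all other sums, so we may assume $c_e\ge1/2$.

Let $W$ be a power of two and let $\sigma_e$ be integers with $|\sigma_e|\le W$. They are chosen in Lemma 5, with $\log W=\tilde O(1)$. For $y\in Y=[0,W]^N$ and $e=i\to j$, define

$$t_e(y)=y_i-y_j+\sigma_e,\qquad \mathcal L_0(y,x)=b\cdot y+\sum_e x_et_e(y),$$

$$F(y)=\max_{|x|\le c}\mathcal L_0(y,x)=b\cdot y+\sum_ec_e|t_e(y)|,\qquad F^*=\min_YF.$$

If $\sigma=0$, then $F(\mathbf 1_S)=-V(\bar S,S)$.

**Theorem 2** (Wice [5, Theorem 2.1]). *Consider a minimum cost flow problem with $s$ nodes and arcs and integer data of absolute value at most $C$. In expected time $s\log^{O(1)}(s+C)$, one can find an optimal integral flow and optimal integral node prices, or certify infeasibility.*

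We use this to minimize, over a box, a linear function plus convex piecewise linear functions of differences of two variables. That problem is the dual of a minimum cost flow problem with one arc per breakpoint and per bound [19]. When time is not charged, any classical deterministic algorithm with linear memory can be used instead.

**Lemma 3.** *Let some arcs have weights $w_e$ that are multiples of $1/n$ with sum at most $2n$, and let $1\le 1/\epsilon=\tilde O(1)$. In one pass with $\tilde O(n)$ memory, one can partition $N$ so that the arcs between different parts weigh at most $\epsilon n$ and*

$$\sum_{\text{parts }X}\ \min_\alpha\sum_{v\in X}|y_v-\alpha|\le\chi\sum_{e=i\to j}w_e|y_i-y_j|\qquad\text{for all }y\in\mathbb R^N,$$

*where $1\le\chi=O(\epsilon^{-2}\log^2n)$. This can be done with high probability in $\tilde O(m+n^2)$ time, or deterministically with no time bound.*

**Proof.** Ignore directions. Cut sparsification [20], applied by merge-and-reduce [21], gives in one pass a weighted graph $H$ with $\tilde O(n)$ edges that preserves all cuts within a factor $2$. In the deterministic version, each sparsifier is found by exhaustive search.

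Give each node the volume $1+\deg_H(v)$. The total volume is $O(n)$. Split parts recursively, as in [22]. On a part, the power method either shows that the second eigenvalue of its Laplacian, normalized by these volumes, is at least $\lambda$, or finds a nontrivial vector with Rayleigh quotient at most $2\lambda$. (The deterministic version tries every unit starting vector.) In the second case, Cheeger's inequality gives a cut of weight at most $2\sqrt\lambda$ times the smaller volume, and we split along it.

A node lies on the smaller side $O(\log n)$ times. So the total cut weight is $O(\sqrt\lambda\,n\log n)$, both in $H$ and in the given graph. Take $\lambda=\Theta(\epsilon^2/\log^2n)$. There are $O(n)$ calls to the power method, each taking $\tilde O(n)$ time in the randomized version.

In a final part $X$, each cut $(S,X\setminus S)$ has $H$-weight at least $\frac\lambda2\min(|S|,|X\setminus S|)$. Integrate this over the level sets of $y$, with $\alpha$ a median of $y$ on $X$, and compare the cuts of $H$ with those of $w$. This gives the inequality with $\chi=4/\lambda$. □

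## 3. The feasibility algorithm

Fix $1\le p\le\sqrt n$. Let $\Lambda=C\log(nUW)$ for a sufficiently large constant $C$, and let $T=\lceil2\log_2n\rceil+2$. Take $\chi$ from Lemma 3 with $\epsilon=1/(2\Lambda T)$, and put

$$D=28T\Lambda\chi n=\tilde O(n).$$

Each arc has a *record* of $\tilde O(1)$ bits. Records change only through *announcements*. An announcement is a message of $\tilde O(n)$ bits, and each new record is computed in $\tilde O(1)$ time from the old record and the message. For now we assume that a record is read together with its arc. Theorem 10 removes this assumption.

**Definition 1.** A *$\mu$-cover* consists of the following data.

- A family of *pieces* $X\subseteq N$, possibly overlapping, with $\sum|X|\le D$. Each piece has a scale $\rho_X$, which is a power of two, and a reference point $y^X\in Y$.
- For each arc $e$, a value $x_e^0\in\{-c_e,c_e\}$ and a piece $X(e)$ containing both ends of $e$.
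- A point $\pi\in Y$.

With the notation

$$\|y\|=\sum_X\min_\alpha\sum_{v\in X}\frac{|y_v-y_v^X-\alpha|}{\rho_X},\qquad E(x)=\sum_e\rho_{X(e)}|x_e-x_e^0|,$$

these data must satisfy:

(C1) $|t_e(y^{X(e)})|\le\rho_{X(e)}$ for every arc $e$.

(C2) $\|y\|\le D$ for every $y\in Y$ with $F(y)\le F^*+6\Lambda n\mu$.

(C3) $\mathcal L_0(\pi,x)+E(x)/(4T)\le F^*+6\Lambda n\mu$ whenever $|x|\le c$.

In particular, (C3) gives $F(\pi)\le F^*+6\Lambda n\mu$.

**Lemma 4.** *Let $\mu_0=mUW$. The single piece $N$, with $\rho_N=2W$, $y^N=\pi=0$ and $x^0=c$, is a $\mu_0$-cover.*

**Proof.** Conditions (C1) and (C2) are immediate. For (C3), use $\mathcal L_0(0,x)\le\mu_0$, $E(x)\le4\mu_0$ and $F^*\ge-\mu_0$. □

**Lemma 5.** *Suppose that, for given $\sigma$ and $W$, we can find $\pi\in Y$ with $F(\pi)\le F^*+1/(2n)$. Then two such computations and $O(1)$ further passes with $\tilde O(n)$ memory yield an integral feasible flow or a positive cut.*

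**Proof.** First take $\sigma=0$ and $W=1$. Then $F(y)=\int_0^1F(\mathbf 1_{\{y>s\}})\,ds$. If the network is infeasible, then $F^*\le-1$, so $F(\pi)<0$ and some level set of $\pi$ gives a positive cut. One pass evaluates all level sets, using prefix sums. If none gives a positive cut, the network is feasible.

In that case put $k=2\lceil\log_2n\rceil$ and $Z=kn^{2k}+1$. Give $e=i\to j$ the index $\iota_e=(i-1)n+j$, and set $\sigma_e=\sum_{s=1}^k\iota_e^sZ^s$. No signed sum of the $\sigma_e$ over a nonempty set of at most $k$ arcs is zero. Indeed, in such a sum the coefficient of each $Z^s$ has absolute value below $Z$. A zero sum would force all these coefficients to vanish, contradicting the nonsingularity of a Vandermonde matrix.

Let $W$ be the least power of two with $W\ge n\max|\sigma_e|$, and compute $\pi$ again. Let $f^*=o+x^*$ be an integral feasible flow maximizing $\sigma\cdot f$. By conservation, $\mathcal L_0(y,x^*)=\sigma\cdot x^*$ for all $y$. Optimal node prices can be taken to be shifted shortest path distances, which lie in $Y$. Hence $F^*=\sigma\cdot x^*$, and

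$$\sum_e\big(c_e|t_e(\pi)|-x_e^*t_e(\pi)\big)=F(\pi)-F^*\le1/(2n).$$

All terms are nonnegative. By integrality, $f_e^*=u_e$ if $t_e(\pi)>1/(2n)$, and $f_e^*=l_e$ if $t_e(\pi)<-1/(2n)$.

On an undirected cycle of the remaining arcs, the signed sum of $\sigma$ has absolute value at most $1/2$, so it is zero. These arcs therefore form a graph of girth greater than $k$, which has at most $n^{1+2/k}+n\le3n$ edges. Store them, fix the other arcs at the indicated bounds, and solve the remaining problem in memory. It is feasible, because $f^*$ solves it. One more pass prints the flow. □

Each of the two computations is performed as in Fig. 1. There are $\tilde O(1)$ phases.

```
Begin
  Let μ := mUW and take the cover of Lemma 4;
  While 6Λnμ > 1/(2n) do
    Produce a μ/2-cover and let μ := μ/2;
  Return π;
End.
```
**Fig. 1.** The scaling framework.

*Precision.* All quantities below are bounded by a polynomial in $nUW$. So are the reciprocals of all weights, scales and step sizes, and the Lipschitz constants of all functions that we evaluate. We call an error *negligible* if it can be made smaller than any prescribed inverse polynomial. We compute on a dyadic grid with $\tilde O(1)$ bits and solve one-dimensional convex problems by bisection. This causes only negligible errors, which the slack in the constants absorbs.

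## 4. Producing a $\mu/2$-cover using a $\mu$-cover

### 4.1. The procedure

Let the weights $w_e$ be positive multiples of $1/n$ with $\sum w_e\le2n$. Put $\nu_e=\mu w_e$ and $\Omega=8n\mu_0$. Every scale that we use is at most $\Omega$. Let $J$ be the box $|x_e|\le c_e-\nu_e/\Omega$. On $Y\times J$ define

$$h_e(x_e)=-\nu_e\ln\Big(1-\frac{|x_e|}{c_e}\Big),\qquad \mathcal L(y,x)=\mathcal L_0(y,x)-\sum_eh_e(x_e).$$

Clearly $\mathcal L\le\mathcal L_0$. For $|x|\le c$, let $\hat x$ be the nearest point of $J$. Since $|t_e|\le2W\le\Omega$ and $h_e\le\nu_e\ln(c_e\Omega/\nu_e)$ on $J$, we have

$$\mathcal L_0(y,x)\le\mathcal L(y,\hat x)+\Lambda n\mu,\qquad E(\hat x)\le E(x)+2n\mu.\tag{2}$$

Let $(y^*,x^*)$ be a saddle point of $\mathcal L$, with value $\mathcal L^*$. By (2), we have $F^*-\Lambda n\mu\le\mathcal L^*\le F^*$ and $F(y^*)\le F^*+\Lambda n\mu$. Also $\mathcal L_0(\pi,x^*)\ge\mathcal L^*$. So (C2) and (C3) give

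$$\|\pi\|\le D,\qquad\|y^*\|\le D,\qquad E(x^*)\le28T\Lambda n\mu\le D\mu.\tag{3}$$

The next lemma is proved in Sections 4.2 and 4.3.

**Lemma 6.** *Let $1\le 1/\varepsilon=\tilde O(1)$. With $\tilde O(p)$ passes, $\tilde O(p)$ announcements and $\tilde O(n^2/p^2)$ memory, one can compute $\bar y\in Y$ and $\bar x\in J$, the latter held in the records. They satisfy $\|\bar y\|=O(\Lambda D)$, $E(\bar x)=O(\Lambda D\mu)$ and*

$$\mathcal L(\bar y,x)-\mathcal L(y,\bar x)\le\varepsilon\big(\mu\|y\|+E(x)+\mu D\big)\qquad(y\in Y,\ x\in J).\tag{4}$$

We take $\varepsilon=\Theta(n/(T\Lambda D))$ with a small constant. Then $\varepsilon\le1/(12T)$, and the right side of (4) is at most $n\mu/(20T)$ for all test points below that have $\|y\|=O(\Lambda D)$ and $E(x)=O(\Lambda D\mu)$.

For such a pair, write $\bar t_e=t_e(\bar y)$, $a_e=c_e-|\bar x_e|$ and $\rho_e=\max(|\bar t_e|,\nu_e/c_e)$. Let $x_e^1=c_e$ if $\bar t_e\ge0$, and $x_e^1=-c_e$ otherwise. Call $e$ *good* if

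$$a_e\ge\frac{\nu_e}{2\rho_e}\qquad\text{and}\qquad c_e|\bar t_e|-\bar x_e\bar t_e\le6\nu_e.\tag{5}$$

The procedure is shown in Fig. 2. All its calls to Lemma 6 use the old cover.

```
Begin
  Let w_e := 1/n for every arc;
  Repeat T times
    Compute (ȳ, x̄) by Lemma 6;
    For each power of two ρ, apply Lemma 3 to the good arcs with
      ρ/2 < ρ_e ≤ ρ, if there are any; make each part a new piece
      with scale ρ and reference point ȳ;
    Call a good arc settled if its ends lie in one part for its ρ;
    Assign each arc settled for the first time to that piece,
      with x¹_e as its new value of x⁰_e;
    Double w_e for every arc that is not settled in this round;
  Let π' := (3/4)(mean of the T points ȳ) + (1/4)π;
End.
```
**Fig. 2.** Producing a $\mu/2$-cover.

**Lemma 7.** *The procedure keeps $\sum w_e\le2n$, assigns every arc, and produces a $\mu/2$-cover.*

**Proof.** *The weights.* We claim that if $e$ is not good, then changing $\bar x_e$ by $\pm a_e/2$ within $J$ raises $x_e\bar t_e-h_e(x_e)$ by at least $\nu_e/10$. Suppose that no such change does.

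If $a_e|\bar t_e|>2\nu_e$, the change in the direction of $\bar t_e$ stays in $J$ and gains at least $\nu_e(1-\ln2)$. Hence $a_e|\bar t_e|\le2\nu_e$. If $a_e>c_e/2$, both conditions in (5) follow. If $a_e\le c_e/2$, the change towards zero lowers $h_e$ by $\nu_e\ln\frac32$. Since it gains less than $\nu_e/10$, we must have $\bar x_e\bar t_e>0$ and $a_e|\bar t_e|\ge\nu_e/2$. Again (5) follows, which proves the claim.

Make these changes on all arcs that are not good, obtaining $x$. Since $a_e\le|\bar x_e-x_e^0|$, we have $E(x)\le\frac32E(\bar x)$. Now (4) with $y=\bar y$ shows that these arcs weigh at most $n/(2T)$.

There are at most $\Lambda$ scales, so the unsettled good arcs also weigh at most $n/(2T)$. The total weight thus starts at no more than $n$ and grows by at most $n/T$ per round. An arc that is never settled would reach weight $2^T/n>2n$, which is impossible. The new pieces have total size at most $T\Lambda n\le D$, and (C1) holds by construction.

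*Condition (C2).* Let $F(y)\le F^*+3\Lambda n\mu$. Then $\|y\|\le D$ in the old cover. In each round, (4) with $x=x^*$ gives

$$\mathcal L_0(y,\bar x)\ge\mathcal L(y,\bar x)\ge\mathcal L^*-n\mu\ge F^*-2\Lambda n\mu.$$

Hence $\sum_ea_e|t_e(y)|\le F(y)-\mathcal L_0(y,\bar x)\le5\Lambda n\mu$. By (5) and $|\bar t_e|\le\rho_e$,

$$\sum_{e\text{ good}}\frac{w_e|t_e(y)-\bar t_e|}{\rho_e}\le10\Lambda n+2n\le12\Lambda n.$$

Apply Lemma 3 to $y-\bar y$, and sum over scales and rounds. The new value of $\|y\|$ is at most $12T\Lambda\chi n\le D$.

*Condition (C3).* Fix $|x|\le c$ and a round. Let $x'$ equal $\bar x$ on good arcs and $x$ elsewhere. By (2) and by (4) with $y=y^*$,

$$\mathcal L_0(\bar y,x')\le F^*+(\Lambda+1)n\mu+\varepsilon E(x).$$

For a good arc, (5) gives

$$(\bar x_e-x_e)\bar t_e\ge|\bar t_e||x_e-x_e^1|-6\nu_e\ge\rho_e|x_e-x_e^1|-8\nu_e.$$

Therefore

$$\mathcal L_0(\bar y,x)+\sum_{e\text{ good}}\rho_e|x_e-x_e^1|\le F^*+2\Lambda n\mu+\varepsilon E(x).$$

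Let $\tilde y$ be the mean of the points $\bar y$, and let $E'$ refer to the new cover. Averaging over the rounds gives

$$\mathcal L_0(\tilde y,x)+E'(x)/(2T)\le F^*+2\Lambda n\mu+\varepsilon E(x).$$

Add $3/4$ of this to $1/4$ of the old (C3). Since $\varepsilon\le1/(12T)$, the terms in $E(x)$ can be dropped. We obtain $\mathcal L_0(\pi',x)+E'(x)/(4T)\le F^*+3\Lambda n\mu$, as required. □

### 4.2. Proximal steps

A *copy* is a pair $k=(v,X)$ with $v\in X$. There are at most $D$ copies. From now on, the tail and head of $e=i\to j$ are the copies $(i,X(e))$ and $(j,X(e))$. At most two arcs join any two copies.

Introduce a variable $\alpha_X\in[-W,W]$ for each piece, and let $q=(y,\alpha)$. Define

$$z_{(v,X)}=\frac{y_v-y_v^X-\alpha_X}{\rho_X},\qquad\tau_e=z_{\mathrm{tail}(e)}-z_{\mathrm{head}(e)},\qquad\xi_e=\frac{\rho_{X(e)}(x_e-x_e^0)}{\mu}.$$

Then $\|y\|=\min_\alpha\|z\|_1$ and $E(x)=\mu\|\xi\|_1$. In these variables $\mathcal L/\mu$ becomes

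$$\mathcal G(q,\xi)=g(q)+\sum_e\big(\xi_e\tau_e-H_e(\xi_e)\big).$$

Here $g=\mathcal L_0(y,x^0)/\mu$ is affine, and $H_e=h_e/\mu-\xi_et_e(y^{X(e)})/\rho_{X(e)}$ is convex on the interval $I_e$ determined by $J$. Put $H_e=\infty$ outside $I_e$. We need one property of $H_e$.

(P) *If $H_e$ has a subgradient at least $2$ at $\xi_e$, then $\xi_e$ is within $w_e$ of the upper end of $I_e$. The symmetric statement holds for subgradients at most $-2$.*

Indeed, by (C1), either $\xi_e$ is that end or $h_e$ has a subgradient at least $\rho_{X(e)}$. In the latter case $c_e-x_e\le\nu_e/\rho_{X(e)}$, which proves (P).

We regularize each coordinate of $\omega=(z,\xi)$ by

$$r(s)=(\beta+|s|)\ln(1+|s|/\beta)-|s|,$$

with $\beta=1$ for a copy and $\beta=w_e$ for an arc. Then $r''(s)=1/(\beta+|s|)$, and $|r'|\le\Lambda$ on the domain. Let $B(s,s')=r(s)-r(s')-r'(s')(s-s')$. For vectors, $B$ is summed over coordinates. The formula for $r''$ gives, with $B$ standing for either $B(s,s')$ or $B(s',s)$,

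$$B\ge\frac{(s-s')^2}{2(\beta+|s'|+|s-s'|)},\qquad\text{and hence}\qquad|s-s'|\le4B+\beta+|s'|.\tag{6}$$

It also gives

$$|r'(s)-r'(s')|\le a\le1\quad\Longrightarrow\quad|s-s'|\le2a(\beta+|s'|).\tag{7}$$

The *proximal step* of size $\eta$ from $\omega^\circ$ is a saddle point $(q^+,\xi^+)$ of

$$\mathcal P_\eta(q,\xi)=\eta\,\mathcal G(q,\xi)+B(z,z^\circ)-B(\xi,\xi^\circ).$$

Its optimality conditions say that, for all $(q,\xi)$,

$$\begin{aligned}\eta\big(\mathcal G(q^+,\xi)-\mathcal G(q,\xi^+)\big)&\le\langle r'(\omega^+)-r'(\omega^\circ),\,\omega-\omega^+\rangle\\&=B(\omega,\omega^\circ)-B(\omega,\omega^+)-B(\omega^+,\omega^\circ).\end{aligned}\tag{8}$$

We compute the step by minimizing

$$\Phi_\eta(q)=\max_\xi\mathcal P_\eta(q,\xi)=\eta g(q)+B(z,z^\circ)+\sum_e\psi_e(\tau_e),$$

where $\psi_e(\tau)=\max_s[\eta(s\tau-H_e(s))-B(s,\xi_e^\circ)]$. Let $\xi_e(\tau)$ be the maximizer, so that $\psi_e'(\tau)=\eta\xi_e(\tau)$. It is characterized by

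$$\tau-\big(r'(\xi_e(\tau))-r'(\xi_e^\circ)\big)/\eta\in\partial H_e(\xi_e(\tau)).$$

Thus $\xi_e(\tau)$ is nondecreasing, and $r'(\xi_e(\tau))$ is $\eta$-Lipschitz. Put $M=3\Lambda/\eta$, where $\eta\le1$. By (P),

$$\xi_e(\tau)\text{ varies by at most }w_e\text{ on }[M,\infty),\text{ and likewise on }(-\infty,-M].\tag{9}$$

The *gap* of $q$ is $\Gamma=\Phi_\eta(q)-\min\Phi_\eta$. Let $\xi_e=\xi_e(\tau_e)$. Optimality gives $\mathcal P_\eta(q,\xi)\ge\mathcal P_\eta(q,\xi^+)+B(\xi^+,\xi)$ and $\mathcal P_\eta(q,\xi^+)\ge\mathcal P_\eta(q^+,\xi^+)+B(z,z^+)$. Hence

$$\Gamma\ge B(z,z^+)+B(\xi^+,\xi).\tag{10}$$

In particular, a negligible gap determines $z^+$ and $\xi^+$ up to negligible errors. It then determines $g(q^+)$ as well, by the formula for $\Phi_\eta$.

**Lemma 8.** *Let $(q^+,\xi^+)$ be the step of size $\eta$, and let $\eta'=(1+\vartheta)\eta$ with $0\le\vartheta\le1/(20\Lambda)$. The gap of $q^+$ for $\Phi_{\eta'}$ is at most $B(\omega^+,\omega^\circ)/4$.*

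**Proof.** Put $d=r'(\omega^+)-r'(\omega^\circ)$. By (8), the gap is at most

$$\max_{q,\xi}\big[\mathcal P_{\eta'}(q^+,\xi)-\mathcal P_{\eta'}(q,\xi^+)\big]\le\sup_\omega\big[\vartheta\langle d,\omega-\omega^+\rangle-B(\omega,\omega^+)\big].$$

Consider one coordinate, and put $P=\beta+|\omega^+|$, $\Delta=|\omega^+-\omega^\circ|$ and $B=B(\omega^+,\omega^\circ)$. The supremum is attained where $r'(\omega)-r'(\omega^+)=\vartheta d$. By (7), it is at most $2\vartheta^2d^2P$.

If $\Delta\ge P/2$, then $B\ge P/12$ by (6), and $|d|\le2\Lambda$. Otherwise $B\ge\Delta^2/(3P)$ and $|d|\le2\Delta/P$. In both cases $d^2P\le48\Lambda^2B$. Finally, $96\vartheta^2\Lambda^2\le1/4$. □

### 4.3. Reducing the gap in three passes

Put $\kappa=n/p$, $K=\lceil1024\kappa/p\rceil=O(n/p^2)$ and $\theta=1/(300\Lambda)$.

**Lemma 9.** *Suppose that $\eta\le1/p$, that $\|\omega^+\|_1=O(\Lambda D)$, and that $q$ has gap $\Gamma\le\kappa$. Three passes and one minimum cost flow computation of size $\tilde O(n^2/p^2)$ give a point with gap at most $(1-\theta/16)\Gamma$, up to a negligible error. The memory used is $\tilde O(n^2/p^2)$.*

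**Proof.** Let $z$, $\tau_e$ and $\xi_e=\xi_e(\tau_e)$ refer to $q$. Define

$$P_e=w_e+|\xi_e|,\qquad R_e(s)=|\xi_e(\tau_e+s)-\xi_e|,\qquad d_e(s)=\psi_e(\tau_e+s)-\psi_e(\tau_e)-\eta\xi_es.$$

The function $d_e$ is convex, and $0\le d_e(s)\le\eta|s|R_e(s)$. By (6) and (10), $\|z\|_1+\sum_eP_e=O(\Lambda D)$.

*Step 1: the stored arcs.* Call a copy $k$ *light* if $|z_k|\le M$ and $\sum_{e\ni k}P_e\le1/(100\eta)$. Only $\tilde O(n/p)$ copies are not light, and the first pass finds them. The second pass stores the following arcs.

(a) All arcs with no light end.

(b) All arcs with $P_e>1/K$.

(c) For each copy $k$ and each $s\in\{\pm1,\pm2,\pm4,\dots\}$ up to a polynomial bound, the $K$ arcs at $k$ with the largest *response to $s$*, among those not covered by (a) or (b). The response is $R_e(\theta s)$ if $k$ is the tail of $e$, and $R_e(-\theta s)$ if it is the head. If there are fewer than $K$ such arcs, all are stored.

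Each rule stores $\tilde O(n^2/p^2)$ arcs. Call the remaining arcs *hidden*.

*Step 2: the model.* For a change $v$ of $q$, let $a_e(v)$ be the change of $z$ at the tail of $e$, and let $b_e(v)$ be minus the change at its head. Define

$$\Phi^0(v)=\Phi_\eta(q+v)-\sum_{e\text{ hidden}}d_e\big(a_e(v)+b_e(v)\big),$$

$$\mathcal M(v)=\Phi^0(v)+\frac12\sum_{e\text{ hidden}}\big[d_e(2a_e(v))+d_e(2b_e(v))\big].$$

In $\Phi^0$, the hidden terms are replaced by their tangents, so $\Phi^0$ is convex. By convexity of $d_e$, we have $\mathcal M(v)\ge\Phi_\eta(q+v)$, with equality at $v=0$. The hidden arcs contribute to $\mathcal M$ only one univariate convex function per copy.

Let $v^+=q^+-q$ and $\Delta=z^+-z$, and write $a_e,b_e$ for $a_e(v^+),b_e(v^+)$. Put

$$\mathrm{err}_e=\frac2\theta\Big[d_e\Big(\frac{\theta a_e}2\Big)+d_e\Big(\frac{\theta b_e}2\Big)\Big]-d_e(a_e+b_e).$$

Steps 3 to 5 prove that

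$$\sum_{e\text{ hidden}}\mathrm{err}_e\le\Gamma/2.\tag{11}$$

*Step 3: two estimates for one arc.* If $a_eb_e\ge0$, then $\mathrm{err}_e\le0$, since $d_e$ is convex and superadditive on each half-line.

Suppose that $a_eb_e<0$ and, by symmetry, $|a_e|\ge|b_e|$. Convexity and $d_e(0)=0$ give

$$d_e(\theta a_e/2)\le\tfrac\theta2d_e(a_e+b_e)+\tfrac12d_e(-\theta b_e),\qquad d_e(\theta b_e/2)\le\tfrac12d_e(\theta b_e).$$

Moreover $R_e(-\theta b_e)\le R_e(\theta a_e)$. With $\delta_e=\min(|a_e|,|b_e|)$, we therefore have in all cases

$$\mathrm{err}_e\le\eta\delta_e\big[R_e(\theta\delta_e)+R_e(-\theta\delta_e)\big]\quad\text{and}\quad\mathrm{err}_e\le\eta\delta_e\big[R_e(\theta a_e)+R_e(\theta b_e)\big].\tag{12}$$

Next suppose that $e$ has a light end, and that $0\le\delta\le4(M+|z_k|)$ for some end $k$ of $e$. We claim that

$$R_e(\pm\theta\delta)\le2P_e\min(1,\delta/M).\tag{13}$$

If $\delta\le100M$, then $\eta\theta\delta=\delta/(100M)\le1$, and (7) proves the claim. Otherwise $|z_k|\ge\delta/4-M>M$, so the other end is the light one. Then $|\tau_e|\ge\delta/4-2M\ge M+\theta\delta$, and (9) gives $R_e(\pm\theta\delta)\le w_e\le P_e$.

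*Step 4: arcs with an end that moves little.* Write $B_k$ and $B_e$ for the terms on the right side of (10). Call $k$ a *mover* if $|\Delta_k|>M+|z_k|$.

Let $e$ be a hidden arc with an end that is not a mover, and let $\ell$ be a light end of $e$. Then (13) applies with $\delta=\delta_e\le|\Delta_\ell|$. By (12) and (6),

$$\mathrm{err}_e\le4\eta P_e\min\big(|\Delta_\ell|,\Delta_\ell^2/M\big)\le24\eta P_eB_\ell.$$

Since $\sum_{e\ni\ell}P_e\le1/(100\eta)$ for each light $\ell$, these arcs contribute at most $\Gamma/4$ in total.

*Step 5: arcs between two movers.* Let $Q$ be the set of movers. By (6), each mover has $B_k\ge|\Delta_k|/4$. Hence

$$\sum_{k\in Q}|\Delta_k|\le4\Gamma,\qquad|Q|\le4\kappa/M\le\eta\kappa\le K/1024.$$

For $k\in Q$, choose $s$ in rule (c) with the sign of $\Delta_k$ and with $|\Delta_k|\le|s|<2|\Delta_k|$. Let $\gamma_k$ be the largest response to $s$ of a hidden arc at $k$, or zero if there is none.

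If there is one, rule (c) stored $K$ arcs at $k$ with response at least $\gamma_k$. At most $2|Q|$ of them lead to movers. Thus at least $K/2$ of them lead to a copy $k'\notin Q$. Let $e$ be such an arc. It has a light end, and $P_e\le1/K$. There are two cases.

- If $|\Delta_{k'}|\le|\Delta_k|/2$, then passing from $q$ to $q^+$ changes $\tau_e$ by at least $|\Delta_k|/2\ge\theta|s|$, in the direction used to define the response. So $\gamma_k\le|\xi_e^+-\xi_e|\le4B_e+P_e$, by (6).
- Otherwise $|s|<4|\Delta_{k'}|\le4(M+|z_{k'}|)$. So $\gamma_k\le2P_e$, by (13).

Averaging over these arcs gives $\gamma_k\le\frac8K\sum_{e\ni k}B_e+\frac2K$. Consequently

$$\sum_{k\in Q}\gamma_k\le\frac{16\kappa}K+\frac{2|Q|}K\le\frac p{64}+\frac1{512}\le\frac1{32\eta}.$$

By the second bound in (12), a hidden arc between movers $k$ and $k'$ has error at most $\eta(|\Delta_{k'}|\gamma_k+|\Delta_k|\gamma_{k'})$. At most two arcs join each pair, so these errors sum to at most

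$$2\eta\Big(\sum_{k\in Q}|\Delta_k|\Big)\Big(\sum_{k\in Q}\gamma_k\Big)\le\Gamma/4.$$

This proves (11).

*Step 6: minimizing the model.* By convexity of $\Phi^0$ and by (11),

$$\mathcal M(\theta v^+/4)\le\Phi_\eta(q)+\frac\theta4\Big(-\Gamma+\sum_{e\text{ hidden}}\mathrm{err}_e\Big)\le\Phi_\eta(q)-\frac{\theta\Gamma}8.$$

Each nonlinear term of $\mathcal M$ is a convex function $\varphi$ of the change of one $z_k$ or of one stored $\tau_e$. Replace it by its linear interpolant $\tilde\varphi$ at $0$ and at the points $\pm2^j$, where $2^j$ ranges from a negligible size to a polynomial bound. The third pass accumulates the contributions of the hidden arcs at these $\tilde O(1)$ points per copy.

We have $\tilde\varphi\ge\varphi$. Also $\tilde\varphi(s/2)\le(\varphi(0)+\varphi(s))/2$ up to a negligible error, because the interpolation interval containing $s/2$ lies between $0$ and $s$ unless $s$ is negligible. So the interpolated model is an upper bound for $\Phi_\eta(q+v)$, and its value at $\theta v^+/8$ is at most $\Phi_\eta(q)-\theta\Gamma/16$, up to a negligible error.

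Each argument is a multiple of a difference of two coordinates of $v$. After rounding the slopes, Theorem 2 therefore minimizes the interpolated model over the box. □

**Proof of Lemma 6.** Start from $y=\pi$, with the best choice of $\alpha$, and with each $\xi_e$ at the point of $I_e$ nearest to zero. Call this point $\omega^0$. Since $|\xi_e^0|\le w_e$, (3) gives $\|\omega^0\|_1\le2D$. The saddle point $(y^*,x^*)$ likewise has a representative $\omega^*$ with $\|\omega^*\|_1\le2D$. For every $\omega$ in the domain,

$$B(\omega,\omega^0)\le2\Lambda(\|\omega\|_1+2D).\tag{14}$$

To pass from $\omega^t$ to $\omega^{t+1}$, put $\omega^\circ=\omega^t$. Begin with an inverse polynomial $\eta$ so small that the current point has gap at most $2\eta\max|\mathcal G|\le\kappa$. Then proceed as follows.

1. Apply Lemma 9 $\tilde O(1)$ times, so that the gap becomes negligible.
2. Evaluate $B(\omega^+,\omega^\circ)$ in one pass. If it is at least $\kappa$, or if $\eta=1/p$, accept the step and announce $\eta$ and $z^+$.
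3. Otherwise multiply $\eta$ by $1+1/(20\Lambda)$, without exceeding $1/p$, and return to 1. By Lemma 8, the point just computed has gap at most $\kappa$ for the new $\eta$.

One accepted step thus costs $\tilde O(1)$ passes and one announcement. Let $\eta_t$ be its size, and stop when $\sum\eta_t\ge5\Lambda/\varepsilon$.

Each accepted step satisfies (8) up to a negligible error. For $\omega=\omega^*$, the left side of (8) is nonnegative. By (14), every trial step therefore has $B(\omega^*,\omega^+)=O(\Lambda D)$. So $\|\omega^+\|_1=O(\Lambda D)$ by (6), as Lemma 9 requires.

Summing the same inequalities gives $\sum_tB(\omega^{t+1},\omega^t)=O(\Lambda D)$. Hence $O(\Lambda D/\kappa)=\tilde O(p)$ steps are accepted for the first reason. Only $O(\Lambda p/\varepsilon)=\tilde O(p)$ are accepted for the second.

Let $(\bar y,\bar x)$ be the average of the accepted points, with weights $\eta_t$. The records maintain the sums needed for $\bar x$. The norm bounds follow by convexity. Finally, sum (8) for an arbitrary $\omega$, divide by $\sum\eta_t$, and use (14) and the convexity and concavity of $\mathcal G$. This gives (4). □

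### 4.4. Passes, memory and running time

**Theorem 10.** *Let $G$ be a network as in Section 1, and let $1\le p\le n^{1/3}$.*

*(a) A Las Vegas algorithm reads the arcs as a read-only stream and outputs an integral feasible flow or a positive cut. It uses $\tilde O(n^2/p^2)$ bits of memory and, in expectation, $\tilde O(p)$ passes and $\tilde O(mp^2)$ time.*

*(b) The same pass and memory bounds are met by a deterministic algorithm, with no bound on its time.*

*(c) If each arc carries $\tilde O(1)$ bits that may be rewritten when the arc is read, and these bits are not counted as memory, then the pass and memory bounds hold for all $1\le p\le\sqrt n$.*

**Proof.** By Lemmas 4, 5 and 7, the problem is solved by $\tilde O(1)$ calls to Lemmas 3 and 6. They use $\tilde O(p)$ passes, $\tilde O(p)$ announcements and $\tilde O(n^2/p^2)$ memory. Keeping the records with the arcs proves (c).

For a read-only stream, keep all announcements in memory. Whenever an arc is read, rebuild its record by replaying them. They occupy $\tilde O(np)$ bits, and $np\le n^2/p^2$ for $p\le n^{1/3}$. Randomness is used only in the two procedures of Section 2, so their deterministic versions prove (b).

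For (a), replaying costs $\tilde O(p)$ per arc and pass, or $\tilde O(mp^2)$ in total. The minimum cost flow computations cost $\tilde O(n^2/p)$, and the partitions cost $\tilde O(m+n^2)$. If $m>n^2/p^2$, the total is $\tilde O(mp^2)$. Otherwise we store the whole network and solve it by one maximum flow computation, using Theorem 2.

Abort a run that exceeds its resource bounds, and verify the flow or cut in one pass before printing it. A run succeeds with probability at least $1/2$, so repeating until success proves (a). □

**Corollary 11.** *The bounds of Theorem 10 also hold for computing exactly the least $\delta\ge0$ for which the $\delta$-network is feasible. They also hold for finding a minimum cost feasible flow, for integer costs of absolute value at most $U$.*

**Proof.** If $G$ is infeasible, Theorem 1 shows that the least $\delta$ is the largest ratio of $V(S,\bar S)$ to the number of arcs crossing the cut. It is at most $U$ and has denominator at most $m$. Bisection to an interval shorter than $1/m^2$ determines it. This takes $O(\log(nU))$ feasibility tests, whose bounds are polynomial in $nU$ after clearing denominators.

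For costs $C_e$, replace $\sigma_e$ in the second part of Lemma 5 by $\sigma_e-(1+n\max\sigma)C_e$. Signed sums on short cycles remain nonzero, so the proof still applies. Solve the stored problem at minimum cost. It contains a flow that maximizes the modified objective. That flow has minimum cost, since a simple residual cycle of negative cost would increase the modified objective. In the randomized version, we maximize the modified objective on the stored arcs and check in one pass that $F(\pi)-\sigma\cdot x<1$. By weak duality and integrality, this certifies the result. □

## 5. Example

We illustrate how the answer is read from $\pi$. Take the arcs $1\to2$, $2\to3$ and $3\to1$, with bounds $[5,8]$, $[0,2]$ and $[1,6]$. For $\sigma=0$ and $W=1$, the values of $F$ are as follows.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| $F(\mathbf 1_S)$ | $7$ | $-3$ | $6$ | $1$ | $8$ | $1$ |

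Thus $F^*=-3$. The point $\pi=(0,1,0.02)$ has $F(\pi)=-2.92$, so it meets the accuracy required in Lemma 5. Its nontrivial level sets are $\{2\}$ and $\{2,3\}$. The first gives the positive cut $(\{1,3\},\{2\})$, of value $3$.

Two arcs cross this cut, so a repair needs $\delta\ge3/2$. Sending $7/2$ units around the cycle shows that $\delta=3/2$ suffices.

## 6. Conclusion

For networks with integer bounds and no parallel arcs, the feasibility problem can be solved exactly in $\tilde O(p)$ read-only passes with $\tilde O(n^2/p^2)$ memory, for every $1\le p\le n^{1/3}$. The same holds for the optimal uniform repair. At $p=n^{1/3}$, both bounds are smaller than those of [6] by a factor of about $n^{1/6}$. The expected time is then $\tilde O(mn^{2/3})$, compared with $O(mn\log(nU))$ in [1]. We have not extended the read-only trade-off below $n^{4/3}$ memory, and we have not combined it with the near-linear time of [5].
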